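# On the number of sets of empirical $k$-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cárcamo, Cuevas and Rodríguez suggested that a sample from a random element $X$ should almost surely have a single set of $k$-means if every distance $\|X-a\|$ has an absolutely continuous law. We disprove this and determine how badly it can fail. Let $N_n$ be the number of sets of $k$-means of a sample of size $n$, with $k\ge2$. For a distribution with finite second moment and at least $k$ support points in a separable uniformly convex space, $\limsup N_n^{1/n}<k$ almost surely, and $N_n^{1/n}\to1$ if the norm is smooth. The first bound is sharp. In $L^2[0,1]$ with the norm $(\|z\|_2^2+\varepsilon\|z\|_1^2)^{1/2}$, for any $\varepsilon>0$, every number in $(1,k)$ is the almost sure limit of $N_n^{1/n}$ for some compactly supported $X$ with absolutely continuous distances and a unique population set of $k$-means. We also give finite-dimensional counterexamples, one of them in the Euclidean plane, and conditions that do imply $N_n=1$.

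## 1 Introduction

The $k$-means method summarizes a distribution by $k$ centers. Let $X$ be a random element with law $\mathrm P$ in a Banach space $(\mathcal B,\|\cdot\|)$. A *set of $k$-means* of $\mathrm P$ is a minimizer of
$$\Phi(\mathrm P;K)=\mathrm E\,d(X,K)^2,\qquad d(x,K)=\min_{a\in K}\|x-a\|,$$
among sets $K$ of at most $k$ points. We write $\mathcal S_{\mathrm P}(k)$ for the collection of minimizers. The minimum is the within cluster sum of squares (WCSS). In practice $\mathrm P$ is replaced by the empirical measure $\mathbb P_n$ of independent observations $X_1,\dots,X_n$. This paper is about
$$N_n=\#\,\mathcal S_{\mathbb P_n}(k).$$

The classical consistency theorems (Pollard, 1981; Cuesta and Matrán, 1988) concern a unique population solution. Lember (2003), Jaffe (2022) and Cárcamo, Cuevas and Rodríguez (2024) allow several. The last authors work in uniformly convex spaces, and note after their Theorem 1 that it would simplify if the *sample* solution were almost surely unique. They propose absolute continuity of all the distances $\|X-a\|$ as a natural condition for this, and leave the question open.

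The answer is negative, and the failure can be almost as large as the trivial bound $N_n\le k^n$ allows. After an arbitrarily small uniformly convex change of the norm of $L^2[0,1]$, one can have $N_n=b^{n+o(n)}$ almost surely for any prescribed $b\in(1,k)$, although the distances are absolutely continuous and the population solution is unique. The new norm is not smooth, and $\mathrm P$ charges the boundaries of its Voronoi cells. We show that both features are necessary for exponential growth, and that $b=k$ is impossible.

The closest earlier work is of two kinds. Almost sure uniqueness of sample minimizers is studied by Cox (2020), under differentiability assumptions, and by Arnaudon and Miclo (2014), for means on manifolds. Competing $k$-means solutions are analyzed by Ben-David, Pál and Simon (2007) for finitely supported distributions. In Euclidean $\mathbb R^d$, the count of Voronoi partitions by Inaba, Katoh and Imai (1994) bounds $N_n$ by a polynomial in $n$. The recent counterexamples of Blanchard, Jaffe and Zhivotovskiy (2025) concern a different failure, inconsistency under infinite variance.

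Section 2 contains the basic tools and two finite-dimensional counterexamples. Section 3 contains the upper bound on $N_n$ and the construction that attains it. Section 4 gives sufficient conditions for $N_n=1$, and Section 5 collects the conclusions.

## 2 Ties in the sample: first examples

### 2.1 Notation and standard facts

Throughout, $k\ge2$ and the support of $\mathrm P$ has at least $k$ points. We use three assumptions.

**(Geo)** $\mathcal B$ is separable and uniformly convex.

**(Int)** $\mathrm E\|X\|^2<\infty$.

**(Abs)** For every $a\in\mathcal B$, the law of $\|X-a\|$ is absolutely continuous.

Under (Geo), the function $t\mapsto\|x+tv-a\|^2$ is strictly convex for $v\ne0$. It therefore maps a uniform variable to an absolutely continuous one. Hence *every mixture of uniform distributions on nondegenerate segments satisfies* (Abs). All our examples are of this form.

Under (Geo), a nonzero finite measure $Q$ with finite second moment has a unique minimizer of $a\mapsto\int\|x-a\|^2dQ$. We call it the *mean* of $Q$. The Hausdorff distance is denoted by $d_H$. The next lemma is known (Cuesta and Matrán, 1988; Lember, 2003), and we recall the argument.

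**Lemma 1.** *Assume (Geo) and (Int).*

*(a) $\mathcal S_{\mathrm P}(k)$ is nonempty and $d_H$-compact. Each of its elements has exactly $k$ points. However ties between nearest points are broken, each of these points is the mean of its Voronoi cell, and that cell has positive mass.*

*(b) Almost surely, $\sup_{K'\in\mathcal S_{\mathbb P_n}(k)}\min_{K\in\mathcal S_{\mathrm P}(k)}d_H(K',K)\to0$.*

*Proof.* Let $K_m=\{a_1^m,\dots,a_k^m\}$ be a minimizing sequence. Along a subsequence, each $a_i^m$ either diverges in norm or converges weakly to some $a_i$. By Fatou's lemma, the set $K$ of weak limits is a minimizer.

A minimizer has $k$ points, and each is the only nearest point on a set of positive mass. Otherwise we could discard any redundant point and add a point of the support, lowering $\Phi$. Each point is the mean of its cell, since replacing it by that mean would otherwise lower $\Phi$.

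Suppose $\|a_i^m-a_i\|$ stays away from zero along a subsequence. By the Radon–Riesz property, $\liminf\|x-a_i^m\|>\|x-a_i\|$ for every $x$. Fatou's lemma then gives $\liminf\Phi(\mathrm P;K_m)>\Phi(\mathrm P;K)$, which is impossible. So every minimizing sequence has a subsequence converging in $d_H$ to a minimizer. This proves (a).

Finally, $\sup_K|\Phi(\mathbb P_n;K)^{1/2}-\Phi(\mathrm P;K)^{1/2}|$ is at most the quadratic Wasserstein distance between $\mathbb P_n$ and $\mathrm P$, which tends to zero almost surely. On that event every sequence of empirical minimizers is a minimizing sequence for $\mathrm P$. This gives (b). ∎

For a partition $\pi$ of the sample into $k$ nonempty blocks, let $F_\pi$ be the sum of the squared distances from the observations to the means of their blocks. We call $\pi$ *optimal* if it minimizes $F_\pi$. Suppose that the sample has at least $k$ distinct points. By Lemma 1(a), the sets of empirical $k$-means are exactly the sets of block means of optimal partitions. An optimal partition assigns each observation to a nearest mean. In particular, $N_n\le k^n$.

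### 2.2 Norms with sticky means

Let $\mathcal H$ be a Hilbert space with norm $|\cdot|$ and a countable orthonormal basis. Write $z_\alpha$ for the coordinates of $z$. Given weights $w_\alpha>0$ with $\sum w_\alpha^2<\infty$, put
$$\sigma(z)=\sum_\alpha w_\alpha|z_\alpha|,\qquad \|z\|^2=|z|^2+\sigma(z)^2. \tag{1}$$
This norm is equivalent to $|\cdot|$. It is uniformly convex, because
$$\Big\|\frac{y+z}2\Big\|^2\le\frac{\|y\|^2+\|z\|^2}2-\frac{|y-z|^2}4 .$$
A coordinate of a mean for this norm can stay exactly constant when the data move. This is the thresholding effect of the elastic net (Zou and Hastie, 2005), and a form of the stickiness studied by Hotz et al. (2013).

**Lemma 2.** *Given $y_1,\dots,y_m\in\mathcal H$, call a coordinate $\alpha$* stuck *if*
$$\Big|\sum_j\big(y_{j\alpha}+w_\alpha\sigma(y_j)\operatorname{sgn}y_{j\alpha}\big)\Big|\le w_\alpha\sum_{j:\,y_{j\alpha}=0}\sigma(y_j), \tag{2}$$
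*where $\operatorname{sgn}0=0$. If $z\neq0$ is supported on stuck coordinates, then $\sum_j\|y_j-z\|^2>\sum_j\|y_j\|^2$.*

*Proof.* Convexity of the square and of the absolute value gives, for all $y,z$,
$$\|y-z\|^2-\|y\|^2\ge|z|^2-2\langle y,z\rangle+2\sigma(y)\sum_\alpha w_\alpha\big(1_{\{y_\alpha=0\}}|z_\alpha|-z_\alpha\operatorname{sgn}y_\alpha\big). \tag{3}$$
Sum over $y=y_1,\dots,y_m$. By (2), the total is at least $m|z|^2$. ∎

### 2.3 Two finite-dimensional counterexamples

We use the following Euclidean observation. Let $X$ be centered and let $\pi$ be a partition of the space into two cells. Then $\mathrm E(X\mid\pi)$ takes values on a line through the origin, with unit direction $v$, say. The between-cluster variance is
$$\operatorname{Var}\mathrm E(\langle X,v\rangle\mid\pi)\le\operatorname{Var}\langle X,v\rangle .$$
It reaches the top eigenvalue of the covariance matrix exactly when $v$ is a top eigenvector and $\langle X,v\rangle$ is almost surely constant on each cell.

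**Example 1 (Euclidean cross: ties infinitely often).** Let $k=2$. In the Euclidean plane, take $X=(1+\delta T)V$, where $V$ is uniform on $\{(\pm1,0),(0,\pm1)\}$ and $T$ is independent and uniform on $[0,1]$.

For $\delta=0$, the observation shows that there are exactly two optimal partitions, the two ways of pairing adjacent arms. Their boundaries are at positive distance from the support. By continuity and symmetry the same holds for small $\delta>0$, which we now fix. Thus (Abs) holds and $\mathcal S_{\mathrm P}(2)=\{K,K'\}$, where
$$K=\{\pm c(1,1)\},\qquad K'=\{\pm c(1,-1)\},\qquad c=(2+\delta)/4 .$$
By Lemma 1(b), almost surely only these two pairings can be optimal for large $n$.

Let $S_1,\dots,S_4$ be the sums of the observations on the four arms. Suppose that $V_1+\dots+V_n=0$. Then all blocks of both pairings have size $n/2$. Since adjacent arms are orthogonal, both pairings have cost
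$$\sum_j|X_j|^2-\frac2n\sum_{r=1}^4|S_r|^2 .$$
Simple random walk on $\mathbb Z^2$ is recurrent. Hence, *almost surely, $N_n=2$ for infinitely many $n$.*

This example also marks a limit of the characterization of uniqueness in Cárcamo et al. (2024, Corollary 2). On the support, $d(x,K)=d(x,K')$. The empirical WCSS is therefore $n^{-1}\sum_jd(X_j,K)^2+O_{\mathrm P}(1/n)$, and its $\sqrt n$-fluctuations have a centered, nondegenerate normal limit. That corollary counts minimizers as loss functions in $L^2(\mathrm P)$. It cannot be strengthened to count sets of centers, even under (Abs).

**Example 2 (Sticky cross: ties for all large $n$).** Let $k=2$, and give $\mathbb R^4$ the norm (1) with all weights equal to a small $w>0$. Take $X=V+Z$, where

- $V$ is uniform on $\{\pm(2,2,0,0),\pm(0,0,2,2)\}$;
- $Z=(S,-S,U,-U)$, with $(S,U)$ independent of $V$ and uniform on the boundary of $[-1,1]^2$.

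Put $a=(1,1,1,1)$, $a'=(1,1,-1,-1)$, $K=\{\pm a\}$ and $K'=\{\pm a'\}$.

The covariance eigenvalues are $4,4,\frac43,\frac43$. By the observation, $K$ and $K'$ are the only Euclidean sets of $2$-means. On the support, $|\langle x,a\rangle|=|\langle x,a'\rangle|=4$. For small $w$ every set of $2$-means is close to $K$ or $K'$. By Lemma 1(b), for large $n$ an optimal partition of the sample is therefore given by the sign of $\langle x,a\rangle$ or of $\langle x,a'\rangle$.

On the cell of $a$ we have $X-a=\pm a'+Z$. This vector is symmetric, and each of its coordinates vanishes with probability $1/4$. For the vectors $X_j-a$ in this cell, the left side of (2) is $o(n)$ and the right side is of order $n$. By Lemma 2, the block mean is eventually equal to $a$. The same applies to $-a$ and $\pm a'$.

Finally, $d(X,K)=d(X,K')$, because in both cases the coordinates of the residual have absolute values $1\pm S$ and $1\pm U$. Hence (Abs) holds and, *almost surely, $\mathcal S_{\mathbb P_n}(2)=\{K,K'\}$ for all large $n$.*

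## 3 Main results

### 3.1 An upper bound on the number of solutions

Let $\nu_K(x)$ be the number of points of $K$ that are nearest to $x$, and define
$$\lambda(\mathrm P,k)=\sup_{K\in\mathcal S_{\mathrm P}(k)}\mathrm E\log\nu_K(X).$$
A norm is *smooth* if it is Gateaux differentiable away from the origin.

**Theorem 1.** *Under (Geo) and (Int), almost surely,*
$$\limsup_{n\to\infty}\frac1n\log N_n\le\lambda(\mathrm P,k)<\log k .$$
*If the norm is smooth, then $\lambda(\mathrm P,k)=0$.*

*Proof.* Put $\nu_{K,\delta}(x)=\#\{a\in K:\|x-a\|\le d(x,K)+2\delta\}$. This decreases to $\nu_K(x)$ as $\delta\downarrow0$. Fix $\eta>0$. For each $K\in\mathcal S_{\mathrm P}(k)$ choose $\delta_K>0$, less than half the smallest distance between points of $K$, such that
$$\mathrm E\log\nu_{K,\delta_K}(X)\le\mathrm E\log\nu_K(X)+\eta .$$

Let $K'$ have $k$ points and $d_H(K',K)<\delta_K$. Its points are then matched one to one with those of $K$. A point of $K'$ nearest to $x$ is matched with one of the points counted by $\nu_{K,\delta_K}(x)$. A set of empirical $k$-means is determined by its partition. So at most $\prod_{j\le n}\nu_{K,\delta_K}(X_j)$ such sets lie in this ball around $K$.

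By Lemma 1, finitely many of these balls cover $\mathcal S_{\mathrm P}(k)$, and they eventually cover $\mathcal S_{\mathbb P_n}(k)$. The strong law of large numbers gives the first inequality, as $\eta$ is arbitrary.

The same matching shows that $K\mapsto\mathrm E\log\nu_K(X)$ is upper semicontinuous. Hence $\lambda(\mathrm P,k)$ is attained at some $K$. If it were $\log k$, all points of $K$ would be equidistant from $X$ almost surely. A single point would then be a minimizer, contrary to Lemma 1(a).

The last assertion is the familiar fact that optimal Voronoi boundaries carry no mass for smooth norms; see Graf and Luschgy (2000, Theorem 4.2) in $\mathbb R^d$. Suppose that two points $a_1,a_2\in K$ are both nearest on a set $A$ of positive mass. Then $a_1$ is the mean of its cell whether or not $A$ is included in it. Subtracting the two first-order conditions shows that $a_1$ is the mean of $\mathrm P$ restricted to $A$. The same holds for $a_2$, a contradiction. ∎

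### 3.2 Every rate below $\log k$ occurs

For $\varepsilon>0$, let $\mathcal B_\varepsilon$ be $L^2[0,1]$ with the norm
$$\|z\|=\big(\|z\|_2^2+\varepsilon\|z\|_1^2\big)^{1/2}.$$
This norm is within a factor $\sqrt{1+\varepsilon}$ of the usual one. It satisfies (Geo) by the inequality in Section 2.2.

**Theorem 2.** *Let $\varepsilon>0$, $k\ge2$ and $\theta\in(0,1)$. There is a compactly supported distribution $\mathrm P$ on $\mathcal B_\varepsilon$ that satisfies (Abs), has a unique set of $k$-means, and for which, almost surely,*
$$\lim_{n\to\infty}\frac1n\log N_n=\lambda(\mathrm P,k)=(1-\theta)\log k .$$

Putting mass on a Voronoi boundary is not enough. If the centers respond to the boundary points, the ties are generally broken. If they do not respond, all assignments give the same centers.

We give each boundary point a spike at each of infinitely many levels. At levels where observations may share spikes, the centers are stuck. At the other levels every observation has a private spike, to which its center does respond. A center thus records *which* points were assigned to it, while the cost depends only on *how many*. Coordinates that behave differently in the sample and in the population also underlie the counterexamples of Shalev-Shwartz et al. (2009) in stochastic convex optimization.

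*Proof.* **Step 1. The distribution.** Fix $w\in(0,1]$ with $(k+4)w^2\le\varepsilon$. We will choose a large $R\ge1$, and then a large even integer $M\ge R^4$. Constants $C$ depend only on $k,\theta,w$. Consider the following basis vectors and weights.

| Vectors | Weight |
|---|---|
| $e_1,\dots,e_k,\ f_1,f_2$ | $w$ |
| $g_1,\dots,g_M$ | $wM^{-1/2}$ |
| $h_{l,c}$, for $l\ge1$ and $1\le c\le2^{8l}$ | $w_l=2^{-5l}w$ |

The squared weights sum to at most $\varepsilon$. Realize the vector of weight $w_\alpha$ as the $L^2$-normalized indicator of an interval of length $w_\alpha^2/\varepsilon$, taking the intervals disjoint. On the closed span $\mathcal H$, the norm of $\mathcal B_\varepsilon$ is (1). Orthogonal projection onto $\mathcal H$ contracts both the $L^1$ and the $L^2$ norm. So means of measures on $\mathcal H$ lie in $\mathcal H$, and we work in $\mathcal H$ from now on.

Take independent variables as follows:

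- $T$ is uniform on $[0,1]$;
- $\xi$ is uniform on the vectors in $\{-1,0,1\}^M$ with exactly $M/2$ zeros;
- $c_l$ is uniform on $\{1,\dots,2^{8l}\}$, for each $l\ge1$.

With $\beta_l=2^lw_l$, put
$$\zeta=\frac{R(1+T)}{\sqrt M}\sum_{r=1}^M\xi_rg_r,\qquad Y=Tf_1+(1-T)f_2+\sum_{l\ge1}\beta_lh_{l,c_l}.$$
Write $\mu=\theta/k$. For each $i\le k$, with probability $\mu$ let $X=e_i+\zeta$, and call it an *anchor of type $i$*. With probability $1-\theta$ let $X=Y$, and call it a *free point*.

The support is compact and $\|X\|\le CR$. Given everything except $T$, the point $X$ is uniform on a segment, so (Abs) holds. We also have
$$\sigma(\zeta)=\tfrac12Rw(1+T),\qquad \sigma(Y-e_i)=\sigma_0:=2w+\sum_l\beta_lw_l\le3 .$$
The distance $\|Y-e_i\|$ does not depend on $i$, and its square is at most $12$.

**Step 2. The only population solution is $K_0=\{e_1,\dots,e_k\}$.** Let $\sigma'$ be $\sigma$ with the $g$-coordinates omitted. For an anchor $X$ of type $i$ and $a\in\mathcal H$, inequality (3) gives
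$$\|X-a\|^2-\|X-e_i\|^2\ge|a-e_i|^2+Rw\,\sigma'(a-e_i)-(2+w^2)\langle\zeta,a\rangle. \tag{4}$$
For a free point and $z=a-e_i$, it gives
$$\|Y-e_i\|^2-\|Y-a\|^2\le2\langle Y-e_i,z\rangle+2\sigma_0\sigma'(z).$$
Since $2^{-8l}\beta_l\le w_l$, we have $\mathrm E|\langle Y-e_i,z\rangle|\le\sigma'(z)/w$. Therefore
$$\mathrm E\big(\|Y-e_i\|^2-\|Y-a\|^2\big)_+\le\frac8w\,\sigma'(a-e_i). \tag{5}$$

Let $K\in\mathcal S_{\mathrm P}(k)$. Its points are means, so their norms are at most $2\sup\|X\|\le CR$. The coordinates of $\xi$ are centered and uncorrelated. Hence $\mathrm E|\langle\zeta,a\rangle|\le CR^2M^{-1/2}$ for $a\in K$. Define
$$\Delta_i=\min_{a\in K}\big(|a-e_i|^2+Rw\,\sigma'(a-e_i)\big),\qquad D=\mathrm E\big(d(Y,K_0)^2-d(Y,K)^2\big)_+,$$
and let $a_i\in K$ attain $\Delta_i$. From (4) and $\Phi(\mathrm P;K)\le\Phi(\mathrm P;K_0)$ we get
$$\mu\sum_i\Delta_i\le CR^2M^{-1/2}+D. \tag{6}$$

As $D\le12$ and $M\ge R^4$, this gives $\sigma'(a_i-e_i)\le C/R<w$ for large $R$. Since $\sigma'(e_i-e_{i'})=2w$ for $i\ne i'$, the $a_i$ are distinct, and $K=\{a_1,\dots,a_k\}$. Now (5) gives, for large $R$,
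$$D\le\frac8{Rw^2}\sum_i\Delta_i\le\frac\mu2\sum_i\Delta_i. \tag{7}$$
By (6) and (7), $|a_i-e_i|\le CRM^{-1/4}$.

By (4), an anchor of type $i$ satisfies $\|X-e_{i'}\|^2\ge\|X-e_i\|^2+2$ for $i'\neq i$. So, if $M$ is large enough in terms of $R$, its nearest point in $K$ is always $a_i$. We can then take expectations in (4) with $a=a_i$. As $\mathrm E\zeta=0$, inequality (6) holds without the term $CR^2M^{-1/2}$. Together with (7), this forces every $\Delta_i$ to vanish.

Thus $K=K_0$, and $\lambda(\mathrm P,k)=(1-\theta)\log k$. By Theorem 1, it remains to bound $N_n$ from below.

**Step 3. The typical sample.** Call level $l$ *shallow* if $2^l\le\sqrt n$, and *deep* otherwise. Almost surely, the following hold for all large $n$.

(a) The blocks of every optimal partition are $A_i\cup B_i$, $i\le k$, where $A_i$ is the set of all anchors of type $i$ and $B_i$ is a set of free points.

(b) No two free points use the same vector $h_{l,c}$ at a deep level.

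(c) At a shallow level, each $h_{l,c}$ is used by at most $2^{-l}n$ free points.

Statement (a) follows from Lemma 1(b) and the margin for anchors in Step 2. The probability that (b) fails is at most $n^2\sum_{l\text{ deep}}2^{-8l}\le2n^{-2}$. For (c), use the binomial bound $\Pr(\mathrm{Bin}(n,p)\ge t)\le(\mathrm enp/t)^t$ with $p=2^{-8l}$ and $t=2^{-l}n\ge\sqrt n$. There are at most $2n^4$ shallow coordinates, so (c) fails with probability at most $2n^42^{-\sqrt n}$. The Borel–Cantelli lemma gives (b) and (c).

Put $m_i=\#A_i$ and $\Sigma_i=\sum_{x\in A_i}\sigma(x-e_i)$. Almost surely,
$$m_i/n\to\mu,\qquad\Sigma_i/n\to\rho:=\tfrac34\mu Rw .$$
We take $R$ large enough that $\rho>5/w$. Then $\Sigma_i\ge5n/w$ eventually.

**Step 4. The mean of a block.** Fix $i$ and any set $B$ of free sample points, and let $j=\#B$. All estimates below are uniform in $B$. Put
$$F(a)=\sum_{x\in A_i\cup B}\|x-a\|^2 .$$
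Let $\mathcal V$ be the closed span of the deep vectors $h_{l,c}$ used by points of $B$. Write the minimizer of $F$ as $e_i+u+z$, with $u\in\mathcal V$ and $z\perp\mathcal V$.

By (b), the coordinates of $u$ can be indexed as $u_{x,l}$, with $x\in B$ and $l$ deep. Truncating $u_{x,l}$ to $[0,\beta_l]$ increases no distance in $F$. By uniqueness of the mean, $u_{x,l}\in[0,\beta_l]$. Consequently $\sigma(u)\le n\sum_{l\text{ deep}}\beta_lw_l=o(1)$.

We claim that every coordinate outside $\mathcal V$ is stuck for the vectors $y=x-e_i-u$, $x\in A_i\cup B$. The free points have $\sigma(y)\le4$. The anchors have $\sigma(y)=\sigma(x-e_i)+\sigma(u)$, and their $y$ vanishes in all coordinates outside $\mathcal V$ other than the $g_r$. There are four cases in (2).

- For $e_1,\dots,e_k,f_1,f_2$, the left side is at most $n(1+4w)\le5n$. The right side is at least $w\Sigma_i\ge5n$.
- For a shallow $h_{l,c}$, the left side is at most $2^{-l}n(\beta_l+4w_l)\le3nw_l$, by (c). The right side is at least $w_l\Sigma_i\ge5nw_l$.
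- For a deep $h_{l,c}\notin\mathcal V$, the left side is zero.
- For each of the finitely many $g_r$, only anchors contribute to the left side. It is $o(n)$, by the symmetry of $\zeta$, the strong law and $\sigma(u)=o(1)$. The right side is of order $n$, since asymptotically half of the anchors have $\xi_r=0$.

Lemma 2 now gives $z=0$.

For $x\in B$ we have $\sigma(x-e_i-u)=\sigma_0+\sigma(u)-2\sum_lw_lu_{x,l}$. Hence $F(e_i+u)$, as a function of the numbers $u_{x,l}\in[0,\beta_l]$, is invariant under permutations of $B$. By uniqueness, $u_{x,l}=u_l$ does not depend on $x$. For any vector of this form, with sums over deep levels and $s=\sum_lw_lu_l$, expansion gives
$$F(e_i+u)-F(e_i)=j\Big[(m_i+j)\sum_lu_l^2-2\sum_l\beta_lu_l+2\big(\Sigma_i+(j-2)\sigma_0\big)s+\big(m_ij+(j-2)^2\big)s^2\Big]. \tag{8}$$
The right side depends on $B$ only through $j$. So does the *gain* $\Gamma_i(j)=F(e_i)-\min F$.

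By Cauchy–Schwarz, $s^2\le2n^{-5}\sum u_l^2$. The last term in the bracket therefore lies between $0$ and $\sum u_l^2$. Minimizing one coordinate at a time in the two resulting bounds, we obtain, uniformly in $j$,
$$\Gamma_i(j)=(1+o(1))\,\frac j{m_i+j}\,G\big(\Sigma_i+(j-2)\sigma_0\big),\qquad G(v)=\sum_{l\ge1}(\beta_l-vw_l)_+^2. \tag{9}$$
The shallow levels contribute nothing to $G$ here, because its argument exceeds $\sqrt n$.

The function $G$ is positive, since $\beta_l/w_l\to\infty$. So $u\ne0$ whenever $B\neq\emptyset$. Some $u_l$ is then positive, and the nonzero coordinates of the mean at that level list the points of $B$. In all cases, *the mean of $A_i\cup B$ determines $i$ and $B$.*

**Step 5. Counting.** Each free point is equidistant from $e_1,\dots,e_k$. A partition of the form (a) therefore has cost
$$n\,\Phi(\mathbb P_n;K_0)-\sum_i\Gamma_i(\#B_i).$$
Let $j_1,\dots,j_k$ be the numbers of free points in the blocks of one optimal partition. Every assignment of the free points with these counts is also optimal. By Step 4, different assignments give different sets of means. Hence
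$$N_n\ge\frac{(j_1+\dots+j_k)!}{j_1!\cdots j_k!}. \tag{10}$$

It remains to show that the counts are asymptotically equal. The function $G$ is positive and decreasing, has a Lipschitz derivative, and satisfies $G(2v)=2^{-8}G(v)$ for $v\ge1$. It follows that
$$v|G'(v)|+v^2|G''(v)|\le CG(v)\quad\text{for almost every }v\ge1. \tag{11}$$
For $t\in[0,1]$ put
$$q_n(t)=\frac{G(n\rho+nt\sigma_0)}{G(n\rho)},\qquad\varphi_n(t)=\frac t{\mu+t}\,q_n(t).$$
By (9) and (11), $\Gamma_i(j)/G(n\rho)=\varphi_n(j/n)+o(1)$, uniformly in $i$ and $j$.

Again by (11), $|q_n-1|+|q_n'|+|q_n''|\le C/R$ almost everywhere. The second derivative of $t/(\mu+t)$ is at most $-\mu/4$ on $[0,1]$. So, for large $R$, the functions $\varphi_n$ are uniformly Lipschitz and $\varphi_n''\le-\mu/8$. This is our last requirement on $R$, and none of the requirements involves $M$.

Let $t_i=j_i/n$, with average $\bar t$. Strong concavity gives
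$$\sum_i\varphi_n(t_i)\le k\varphi_n(\bar t)-\frac\mu{16}\sum_i(t_i-\bar t)^2 .$$
Comparison of the optimal assignment with the most even one shows that the left side is at least $k\varphi_n(\bar t)-o(1)$. Since $\bar t\to(1-\theta)/k$, every $t_i$ has this limit. Stirling's formula in (10) gives $\liminf n^{-1}\log N_n\ge(1-\theta)\log k$. ∎

These solutions are all very close to $K_0$, as consistency requires. Their partitions are far apart: the free points, a fraction $1-\theta$ of the sample, can be permuted at will.

## 4 Sufficient conditions for empirical uniqueness

A Gaussian measure is *nondegenerate* if every nonzero continuous linear functional has positive variance under it. The next result needs no moment assumption.

**Theorem 3.** *Let $n\ge k$. Then $N_n=1$ almost surely in each of the following cases.*

*(i) (Geo) holds and $\mathrm P$ is absolutely continuous with respect to a nondegenerate Gaussian measure.*

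*(ii) $\mathcal B$ is a separable Hilbert space and $\langle X_1-X_2,X_3-X_4\rangle\ne0$ almost surely.*

*(iii) $\mathcal B$ is a separable Hilbert space, (Abs) holds, $k=2$ and $n$ is odd.*

*Proof.* In each case $\mathrm P$ has no atoms, so the observations are almost surely distinct.

(i) We use the classical link between differentiability of a minimum and uniqueness of the minimizer. Each $F_\pi$ is convex and locally bounded on $\mathcal B^n$, hence locally Lipschitz. By Phelps (1978), a locally Lipschitz real function on a separable Banach space is Gateaux differentiable almost everywhere for every nondegenerate Gaussian measure. So, almost surely, all the $F_\pi$ and their minimum are differentiable at the sample $(x_1,\dots,x_n)$. All optimal $\pi$ then give the same derivative.

Let $\ell_j$ be this common partial derivative in $x_j$. Let $a$ be the mean of the block of $x_j$ in an optimal $\pi$. Moving $x_j$ by $v$ while keeping the centers fixed, and using convexity of $F_\pi$, we get
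$$\ell_j(v)\le\|x_j+v-a\|^2-\|x_j-a\|^2 .$$
Thus $\ell_j$ is a subgradient of $\|\cdot\|^2$ at $x_j-a$. A strictly convex function has disjoint subdifferentials at distinct points. So $a$ is the same for every optimal $\pi$. This holds for each $j$, and therefore $N_n=1$.

(ii) In a Hilbert space,
$$F_\pi=\sum_i\|x_i\|^2-\sum_{i,j}\Pi_{ij}\langle x_i,x_j\rangle,$$
where $\Pi_{ij}=1/m$ if $i$ and $j$ share a block of size $m$, and $\Pi_{ij}=0$ otherwise. If $\pi\neq\pi'$, some pair $i\ne j$ shares a block in exactly one of them. Given the other observations,
$$F_\pi-F_{\pi'}=\kappa\langle x_i,x_j\rangle+\psi_1(x_i)+\psi_2(x_j),\qquad\kappa\ne0 .$$

Suppose that this vanishes with probability $p>0$. We decouple as in Costello, Tao and Vu (2006). Let $X_i',X_j'$ be independent copies. By two applications of Cauchy–Schwarz, the expression vanishes at all four points of $\{X_i,X_i'\}\times\{X_j,X_j'\}$ with probability at least $p^4$. The alternating sum of the four values is $\kappa\langle X_i-X_i',X_j-X_j'\rangle$, which contradicts the hypothesis. So distinct partitions almost surely have distinct costs.

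(iii) Suppose $\Pi_{ii}\ne\Pi'_{ii}$ for some $i$. Given the other observations, the equation $F_\pi=F_{\pi'}$ confines $X_i$ to a sphere, which is null by (Abs). Hence, almost surely, two tied partitions put each observation in blocks of the same size. For $k=2$ this information determines the partition, unless both blocks have size $n/2$. ∎

Case (i) covers every distribution with a density on $\mathbb R^d$, for every strictly convex norm. It also covers Brownian motion in $L^p[0,1]$, $1<p<\infty$. Case (ii) covers every distribution on a Hilbert space that gives zero mass to each closed hyperplane. This includes atomless laws on the line and the uniform law on a Euclidean sphere of positive dimension. Example 1 fails (ii) because its arms are orthogonal. Case (iii) shows that the behavior of Example 2 cannot occur in a Hilbert space.

## 5 Conclusions

1. Absolute continuity of the distances does not give almost sure uniqueness of the empirical $k$-means, even in the Euclidean plane. Theorem 3 gives conditions that do.
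2. Under (Geo), (Int) and (Abs), uniqueness in the population does not give eventual uniqueness in the sample. The positive exponential growth rates that $N_n$ can have are exactly the numbers in $(0,\log k)$.
3. Exponential growth requires a nonsmooth norm. We have not determined the largest possible growth for smooth norms, nor whether exponential growth can occur in finite dimension.

## References

Arnaudon, M. and Miclo, L. (2014). Means in complete manifolds: uniqueness and approximation. *ESAIM Probab. Stat.* 18.

Ben-David, S., Pál, D. and Simon, H. U. (2007). Stability of $k$-means clustering. *Proc. COLT.*

Blanchard, M., Jaffe, A. Q. and Zhivotovskiy, N. (2025). Consistency and inconsistency in $k$-means clustering. arXiv:2507.06226.

Cárcamo, J., Cuevas, A. and Rodríguez, L. A. (2024). On uniqueness of the set of $k$-means. arXiv:2410.13495.

Costello, K., Tao, T. and Vu, V. (2006). Random symmetric matrices are almost surely nonsingular. *Duke Math. J.* 135.

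Cox, G. (2020). Almost sure uniqueness of a global minimum without convexity. *Ann. Statist.* 48.

Cuesta, J. A. and Matrán, C. (1988). The strong law of large numbers for $k$-means and best possible nets of Banach valued random variables. *Probab. Theory Related Fields* 78.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions.* Springer.

Hotz, T. et al. (2013). Sticky central limit theorems on open books. *Ann. Appl. Probab.* 23.

Inaba, M., Katoh, N. and Imai, H. (1994). Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *Proc. SoCG.*

Jaffe, A. Q. (2022). Asymptotic theory of geometric and adaptive $k$-means clustering. arXiv:2202.13423.

Lember, J. (2003). On minimizing sequences for $k$-centres. *J. Approx. Theory* 120.

Phelps, R. R. (1978). Gaussian null sets and differentiability of Lipschitz map on Banach spaces. *Pacific J. Math.* 77.

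Pollard, D. (1981). Strong consistency of $k$-means clustering. *Ann. Statist.* 9.

Shalev-Shwartz, S., Shamir, O., Srebro, N. and Sridharan, K. (2009). Stochastic convex optimization. *Proc. COLT.*

Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. *J. R. Stat. Soc. B* 67.
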